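\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Y}{\mathcal Y}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\ba}{\bar\alpha}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\TV}{\operatorname{TV}}

\title{Hedging Online Conformal Predictors at Optimal Regret\\ While Keeping Their Coverage Bound on Every Sample Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many online conformal methods keep the number of misses within $B$ of its target, at every time and on every data stream. A decision maker who runs $N$ such methods would like to follow the one whose prediction sets lead to the best actions. However, standard hedging algorithms destroy the coverage bound of the sets that are actually used.

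We propose \emph{Anchored Hedging}, which keeps the bound $(1+\epsilon)B$ for every outcome of its randomization. For a fixed target level and a fixed $\epsilon\le1/4$, its expected regret in any bounded decision loss over $T$ rounds is $O(\sqrt{T\ln N}+B\ln N)$, which we show is minimax optimal. Thus, when $B\le\sqrt{T/\ln N}$, preserving coverage does not change the order of the regret.

We also show that three features of this result are necessary. With $\epsilon=0$, the optimal regret is of order $\sqrt{BT\ln N}$. If the method may never use a trivial set, or if the data can react to its past choices, the regret is at least of order $T/B$.
\end{abstract}

\tableofcontents

\section{Introduction}

Prediction sets are often inputs to decisions. A user receives a set of plausible outcomes and takes an action that protects against them \citep{kiyani2025,wang2026optimal}. When the data arrive sequentially, the sets can be built by adaptive conformal inference or a related method \citep{gibbs2021,angelopoulos2023}. If $M_t$ is the number of misses in the first $t$ rounds and $\alpha$ is the target miscoverage, these methods guarantee
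\begin{equation}
|M_t-\alpha t|\le B\qquad\text{for all }t,
\label{eq:valid}
\end{equation}
where $B$ is roughly the inverse step size. The guarantee has no failure probability, and it controls the misses in every window of time.

Many procedures satisfy \eqref{eq:valid}. They differ in the predictor, the score, and the action rule, and the one with the smallest decision loss is rarely known in advance. \citet{wzd2026} face this choice between two versions of their Decision-Aware Online Conformal Prediction (DCP). They draw the action from one of the two versions using AdaHedge \citep{derooij2014}, but always report the sets of the first version. As they point out in their Appendix~A.6, the coverage guarantee then concerns one sequence of sets, while the loss guarantee concerns actions that need not come from those sets.

We ask whether one sequence of sets, with the actions derived from them, can have both guarantees. There are two natural approaches. The first switches between procedures rarely and restores the miss count after each switch. A switch then costs order $B$, and the regret is of order $\sqrt{BT}$. The second draws a procedure afresh at every round and corrects the miss count by feedback. The draws add a random walk to the count, and confining it to a band of width $B$ costs order $T/B$. At $B=T^{1/3}$, both give $T^{2/3}$, while unconstrained hedging gives $\sqrt T$.

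We show that neither cost is necessary. Our method mostly follows one slowly changing procedure, the \emph{anchor}, and occasionally \emph{rents} another for a single round. Rentals are rare, so they add little noise to the miss count. They also bet on recent trends in the losses. Only a sustained trend can move the anchor, and such a trend earns the rentals enough to pay for the move.

We provide two types of results. First, the deployed sets satisfy \eqref{eq:valid} with $(1+\epsilon)B$ in place of $B$ on every sample path. For fixed $\alpha$, the expected regret against the best of $N$ procedures is
\[
O\bigl(\sqrt{T\ln N/\epsilon}+B\ln N/\epsilon\bigr).
\]
No predictor or loss surrogate needs to be accurate. Second, we prove lower bounds. They show that this rate is optimal for fixed $\epsilon\le1/4$. They also show that it requires some slack, occasional use of trivial sets, and a stream that does not react to the method's draws.

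\subsection{Related Work}

{\bf Combining conformal predictors.}
\citet{zaffran2022} and \citet{gibbs2024} aggregate over step sizes using the pinball loss. \citet{gasparin2024} and \citet{hegazy2025} combine general conformal predictors at the price of a larger miscoverage level. \citet{lai2026} use the constrained learning algorithm of \citet{sinha2024}, whose constraint violation is of order $\sqrt T$ up to logarithms. \citet{gui2026} and \citet{liu2026} quantify the cost of hard coverage constraints relative to a statistical oracle. Our comparators obey the hard constraint themselves.

{\bf Online learning with long-term constraints.}
No-regret learning is impossible against comparators that are feasible only on average over the horizon \citep{mannor2009}. Later work therefore considers comparators that are nearly feasible on windows \citep{liakopoulos2019,braverman2025}. The closest formulation is that of \citet{blum2020}. When every expert exceeds a linear budget by at most $B$ on every window, they bound both the regret and the expected excess by $O(\sqrt{BT\ln N})$.

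\citet{braverman2026} study budget pacing and give randomized algorithms that respect the budget on every sample path. For a budget, sampling noise can be absorbed at an additive cost of order $\sqrt T$. We do not claim that regret of the form $\sqrt T+B$ is new under such constraints, or under constraints on the expected count. Our contribution is to attain it while the \emph{realized} count stays, at all times, in a band that may be far narrower than $\sqrt T$.

{\bf Switching costs and trend following.}
Rarely switching algorithms go back to \citet{kalai2005}; see also \citet{altschuler2018}. \citet{geulen2010} apply them to experts that each operate a finite buffer, and our baseline in Proposition~\ref{prop:lazy} is an instance of their argument. Our method also uses exponential weights \citep{freund1997} and a price driven by a queue \citep{neely2010}. The use of small bets on recent trends is in the spirit of \citet{kapralov2011}, and the distinction between renting and buying comes from competitive analysis \citep{karlin1988}. To our knowledge, financing the switches by such bets is new.

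\section{Problem setup}

\subsection{Combining procedures that act on prediction sets}

Let $\Y$ be the outcome space, fix $\alpha\in(0,1)$, and write $\ba=\min\{\alpha,1-\alpha\}$. There are $N\ge2$ \emph{base procedures}. At round $t\le T$, procedure $k$ proposes a set $C^k_t\subseteq\Y$ and an associated action $a^k_t$. Once the label $y_t$ is revealed, its loss and its miss indicator are
\[
\ell^k_t=\ell(a^k_t,y_t)\in[0,1],\qquad e^k_t=\1\{y_t\notin C^k_t\}.
\]
Let $M^k_t=\sum_{s\le t}e^k_s$. We call a procedure \emph{$B$-valid} on a stream if its miss count satisfies \eqref{eq:valid} for $t\le T$. Unless stated otherwise, all base procedures are $B$-valid for a known $B\ge1$. For instance, both versions of DCP with offset step size $\gamma$ are $B$-valid on every stream, with $B=1/\gamma+\max\{\alpha,1-\alpha\}$ \citep[Section~4]{wzd2026}.

Before seeing $y_t$, a \emph{combination method} deploys either a base pair $(C^k_t,a^k_t)$ or a \emph{trivial set}, $\Y$ or $\emptyset$. Each trivial set comes with a prescribed fallback action, such as its robust action. Thus the action taken always belongs to the set reported. Let $M_t$ be the miss count of the deployed sets and $\ell_t$ the loss of the deployed action. The regret is
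\[
\Reg_T=\E\Bigl[\sum_{t=1}^T\ell_t-\min_k\sum_{t=1}^T\ell^k_t\Bigr].
\]
The stream and the base proposals are arbitrary, but do not depend on the draws of the combination method. We treat them as fixed, so the expectation is over those draws. This covers any exogenous stream on which each base procedure updates from its own errors.

\subsection{A baseline: rare switches}
\label{subsec:lazy}

Given weight vectors $w_1,w_2,\ldots$, we can maintain an \emph{anchor} $j_t\sim w_t$ that changes rarely. We keep $j=j_t$ with probability $\min\{1,w^j_{t+1}/w^j_t\}$, and otherwise draw $j_{t+1}$ proportionally to $(w_{t+1}-w_t)_+$. This \emph{lazy update} gives $j_{t+1}\sim w_{t+1}$, and it changes the anchor with probability $\TV(w_t,w_{t+1})$.

After a change, the method can \emph{catch up} with its new anchor. It deploys $\Y$ while it has more misses than the anchor, $\emptyset$ while it has fewer, and the anchor's pair once the counts agree.

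\begin{proposition}[No slack]
\label{prop:lazy}
With $w^k_t\propto\exp(-\eta\sum_{s<t}\ell^k_s)$ and a suitable $\eta$, this method is $B$-valid on every sample path and has $\Reg_T\le4\sqrt{BT\ln N/\ba}$.
\end{proposition}

The factor $\sqrt B$ comes from the catch-up phases. We next show how a small slack removes it.

\section{Anchored Hedging}

Fix an integer slack $b$ with $1\le b\le B$, and set
\begin{equation}
\Lambda=\frac{12}{\ba},\quad W=2\Lambda B,\quad \kappa=\frac b{2B},\quad
h=\min\Bigl\{\frac\kappa4,\sqrt{\frac{Bb\ln N}T}\Bigr\},\quad \eta=\frac h{300W}.
\label{eq:params}
\end{equation}
Here $\Lambda$ is the scale of the cost of correcting one miss, $W$ is the scale of the cost of a switch, and $h$ bounds the probability of a rental. We have not optimized the constants.

\subsection{Buffered weights}

We first make the anchor insensitive to small fluctuations. The losses pass through buffers $\xi_t\in[-10W,10W]^N$, with $\xi_0=0$, and only the overflow $o_t$ reaches the weights. Starting from uniform $w_1$, let $c_t=\1\{\langle w_t,\xi_{t-1}\rangle>0\}$ and
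\begin{equation}
\begin{gathered}
\xi^k_t=\clip_{[-10W,10W]}(\xi^k_{t-1}+\ell^k_t-c_t),\qquad
o^k_t=\xi^k_{t-1}+\ell^k_t-c_t-\xi^k_t,\\
w^k_{t+1}\propto w^k_t\exp(-\eta o^k_t).
\end{gathered}
\label{eq:buffer}
\end{equation}
The shift $c_t$ ensures that a buffer overflows only when it is far from the weighted mean of the buffers. Thus the weights move only during a trend that is already visible in $\xi_{t-1}$.

\subsection{Rentals and the price of a miss}

Let $j$ be the current anchor. We keep an integer $z\in[-b,b]$, the net number of extra misses relative to the anchor. Using the current weights, buffers, and counts, write $m_k=M^j-M^k$ and define
\begin{equation}
\theta_k(\lambda)=\frac12+\frac{\xi^j-\xi^k+\lambda m_k}{50W},\qquad
G(\lambda)=\lambda z-\frac{b\lambda^2}{2\Lambda}+25hW\sum_kw^k\theta_k(\lambda)^2.
\label{eq:G}
\end{equation}
The quadratic $G$ is strictly concave, and its maximizer $\lambda^*$ satisfies $\theta_k(\lambda^*)\in[0,1]$ (Lemma~\ref{lem:quadratic}). We rent procedure $k$ with probability $hw^k\theta_k(\lambda^*)$.

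The term $\xi^j-\xi^k$ favors procedures that have recently done better than the anchor. The number $\lambda^*$ is the current price of a miss, and it increases with $z$. We apply this price to the whole past difference $m_k$. As a result, rentals can drive $z$ systematically toward $\pm b$ only by earning enough to pay for its correction.

When $|z|$ reaches $b$, the method stops renting and \emph{repairs} $z$, using a trivial set with probability $\kappa$ per round. The repair is slow on purpose. The full set saves a miss only in rounds where the anchor misses, and the anchor may go about $2B/\alpha$ rounds without a miss.

\subsection{Algorithm}

Algorithm~\ref{alg:main} gives the complete procedure. The mode $\sigma$ is $0$ while renting and $\pm1$ during a repair. The algorithm makes a tentative choice in every round, and overrides it only while catching up. Apart from running the base procedures, a round takes $O(N)$ operations.

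\begin{algorithm}[ht]
\caption{\footnotesize Anchored Hedging}
\label{alg:main}\footnotesize
\begin{algorithmic}[1]
\REQUIRE $\alpha,T,B,b$ and the parameters \eqref{eq:params}.
\STATE Initialize $w$ as uniform, $\xi=0$, $j\sim w$, and $z=\sigma=0$.
\FOR{$t=1,\ldots,T$}
\STATE If $\sigma=0$, tentatively choose each procedure $k$ with probability $hw^k\theta_k(\lambda^*)$, and the anchor $j$ with the remaining probability.
\STATE If $\sigma\ne0$, tentatively choose the anchor with probability $1-\kappa$. Otherwise choose $\Y$ if $\sigma=1$ and $\emptyset$ if $\sigma=-1$.
\STATE Let $g=M_{t-1}-M^j_{t-1}-z$. Deploy the tentative choice if $g=0$, $\Y$ if $g>0$, and $\emptyset$ if $g<0$.
\STATE Observe $y_t$ and update all counts. Set $z\leftarrow z+\widetilde e_t-e^j_t$, where $\widetilde e_t$ is the miss indicator of the tentative choice.
\STATE If $|z|=b$, set $\sigma=\operatorname{sign}(z)$. If $z=0$, set $\sigma=0$.
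\STATE Update $\xi$ and $w$ by \eqref{eq:buffer}, and update $j$ lazily. If $j$ changes, set $z=\sigma=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

All proofs are in Appendix~\ref{app:proofs}. The letter $C$ denotes an absolute constant.

\subsection{Coverage and decision loss regret}

\begin{theorem}[Guarantees of Anchored Hedging]
\label{thm:upper}
On every sample path of Algorithm~\ref{alg:main} and for every $t\le T$,
\begin{equation}
\min_kM^k_t-b\le M_t\le\max_kM^k_t+b.
\label{eq:hull}
\end{equation}
In particular, the deployed sets are $(B+b)$-valid. Moreover,
\begin{equation}
\Reg_T\le\frac C{\ba}\Bigl\{\sqrt{\frac{BT\ln N}b}+\frac{B^2\ln N}b\Bigr\},
\label{eq:regret}
\end{equation}
and the expected number of rounds in which the algorithm resorts to a trivial set is at most $3\sqrt{BbT\ln N}/\ba$.
\end{theorem}

Given $\epsilon\in(0,1]$, take $b=\lfloor\epsilon B\rfloor$, and use Proposition~\ref{prop:lazy} if this is zero. The deployed sets are then $(1+\epsilon)B$-valid, and
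\begin{equation}
\Reg_T\le\frac C{\ba}\Bigl\{\sqrt{\frac{T\ln N}\epsilon}+\frac{B\ln N}\epsilon\Bigr\}.
\label{eq:eps}
\end{equation}
Applied to the two versions of DCP, this gives one sequence of sets and associated actions that has both the coverage and the regret guarantee.

The base procedures need not be conformal methods. \citet[Appendix~A.5]{wzd2026} show that thresholding the predicted probabilities can be much worse than using sets designed for the loss. The next result lets us compete with any such sets, provided that they turn out to be valid.

\begin{corollary}[Arbitrary policies]
\label{cor:policies}
Given any $N$ policies that propose sets and actions, there is a combination method that is $(1+\epsilon)(B+1)$-valid on every stream and sample path. It satisfies \eqref{eq:eps} against every policy that is $B$-valid on the realized stream.
\end{corollary}

If only undercoverage matters, conservative procedures can be included and the empty set is not needed.

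\begin{corollary}[One-sided coverage on every window]
\label{cor:window}
Suppose that each base procedure has at most $\alpha|I|+K$ misses in every interval $I$ of rounds, where $K\ge1$. There is a method using only the base pairs and $\Y$ that has at most $\alpha|I|+(1+\epsilon)(K+1)$ misses in every interval, on every sample path. It satisfies \eqref{eq:eps} with $B=(K+1)/2$.
\end{corollary}

\subsection{Lower bounds}

Let $R^\star(T,N,B,b)$ be the smallest worst-case regret of a combination method that is $(B+b)$-valid on every sample path whenever the base procedures are $B$-valid. The worst case is over decision problems, streams, and $B$-valid base procedures.

\begin{theorem}[Optimality and necessity]
\label{thm:lower}
There is $c>0$, depending only on $\alpha$, for which the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Let $B\ge4$, let $0\le b\le B/4$ be an integer, and let $T\ge9B\ln N/\ba$. With $1/0=\infty$,
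\[
R^\star(T,N,B,b)\ge c\Bigl\{\sqrt{T\ln N}+\min\Bigl(\sqrt{BT\ln N},\frac{B^2\ln N}b\Bigr)\Bigr\}.
\]
\item Let $V\ge1$. Suppose that a method deploys only base pairs and satisfies $\E M_T\le\alpha T+V$ for any two $1$-valid base procedures. Then its worst-case regret is at least $cT/V$.
\item Let $V\ge1$, and allow the labels to depend on the previously deployed sets. Suppose that a combination method is $V$-valid on every sample path for any two $1$-valid base procedures. Then its worst-case regret is at least $cT/V$.
\end{enumerate}
\end{theorem}

For fixed $\alpha$ and $\epsilon\le1/4$, and in the range of part (i), we conclude that
\[
R^\star(T,N,B,\lfloor\epsilon B\rfloor)\asymp\sqrt{T\ln N}+B\ln N,
\qquad
R^\star(T,N,B,0)\asymp\sqrt{BT\ln N}.
\]
For every other slack in that range, the better of Proposition~\ref{prop:lazy} and Theorem~\ref{thm:upper} matches part (i) whenever $T\le B^3\ln N/b$.

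Part (iii) explains why the usual analyses cannot give Theorem~\ref{thm:upper}. Bounds for exponential weights with fresh draws, and for their constrained variants, typically hold even when the stream reacts to past choices. No bound of that kind can improve on $T/B$ while preserving coverage at scale $B$.

\section{Discussion}

We have shown that online conformal procedures can be selected by their decision loss while nearly keeping their coverage bound. The selection has the usual regret rate whenever $B\le\sqrt{T/\ln N}$.

Several questions remain open. We do not know the optimal dependence on $\alpha$, or on the slack when $b=o(B)$ and $T>B^3\ln N/b$. Coverage holds on every sample path, but we bound the regret only in expectation. We also assume immediate feedback, whereas the experiments of \citet{wzd2026} have delayed labels. Finally, our constants are large, and we have not evaluated the method empirically.

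\appendix

\section{Proofs}
\label{app:proofs}

The sequences $w_t$, $\xi_t$, and $o_t$ depend only on the base losses. They are therefore deterministic, and $j_t\sim w_t$. Write
\[
u_t=\sum_kw^k_t|o^k_t|,\qquad U=\sum_{t=1}^Tu_t,\qquad \tau_t=\TV(w_t,w_{t+1}).
\]
We use throughout that $|m_k|\le2B$, $h\le b/(8B)\le1/8$, $\eta\le1$, and $W\ge\Lambda\ge1$.

\subsection{Coverage and the proof of Proposition~\ref{prop:lazy}}

\begin{lemma}
\label{lem:coverage}
Algorithm~\ref{alg:main} satisfies \eqref{eq:hull}. The number of rounds with $g\ne0$ is at most $2(B+b)/\ba$ times the number of anchor changes. Both statements hold for the method of Section~\ref{subsec:lazy} with $b=z=0$.
\end{lemma}

\begin{proof}
A round in mode $0$ starts with $|z|<b$ and changes $z$ by at most one. During a repair, $z$ can only move toward zero. Hence $|z|\le b$ always.

Consider the gap $g=M-M^j-z$ during one round, before the anchor is updated. It stays zero if it was zero. It changes by $-\widetilde e_t$ if it was positive, and by $1-\widetilde e_t$ if it was negative. Since it is an integer, it never crosses zero.

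We prove \eqref{eq:hull} by induction. If $g=0$, then $M_t=M^j_t+z$. If $g>0$, then $M_t\ge M^j_t-b$ and $M_t=M_{t-1}\le\max_kM^k_t+b$. If $g<0$, then $M_t\le M^j_t+b$ and $M_t=M_{t-1}+1\ge\min_kM^k_t-b$.

The gap starts at zero and can leave zero only when the anchor changes. Until it closes or the anchor changes again, the same trivial set is deployed. In these rounds, $M_t-\alpha t$ moves monotonically by at least $\ba$ per round. By \eqref{eq:hull}, it stays in an interval of length $2(B+b)$, which bounds their number.
\end{proof}

We recall the basic inequality for exponential weights. Suppose that $w_1$ is uniform and $w^k_{t+1}\propto w^k_te^{-\eta v^k_t}$, where $\eta v^k_t\ge-1$. Applying $e^{-x}\le1-x+x^2$ to the normalizing constants gives, for every $k$,
\begin{equation}
\sum_t\langle w_t,v_t\rangle-\sum_tv^k_t\le\frac{\ln N}\eta+\eta\sum_t\sum_iw^i_t(v^i_t)^2.
\label{eq:hedge}
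\end{equation}
If $v_t\ge0$, then $w^k_{t+1}\ge w^k_t(1-\eta v^k_t)$, so $\tau_t\le\eta\langle w_t,v_t\rangle$.

\begin{proof}[Proof of Proposition~\ref{prop:lazy}]
Validity follows from Lemma~\ref{lem:coverage}. Taking $v^k_t=\ell^k_t$ above gives $\tau_t\le\eta$. Each catch-up round adds at most one to the loss, so $\Reg_T\le\ln N/\eta+\eta T(1+2B/\ba)$. Optimizing $\eta$ proves the claim.
\end{proof}

\subsection{The loss of the anchor}

\begin{lemma}
\label{lem:anchor}
For the weights \eqref{eq:buffer}, we have $\tau_t\le2\eta u_t$ and
\begin{equation}
\sum_kw^k_t\bigl(\xi^k_{t-1}-\langle w_t,\xi_{t-1}\rangle\bigr)o^k_t\ge9Wu_t.
\label{eq:trend}
\end{equation}
Moreover, for every $k$,
\[
\E\sum_{t=1}^T(\ell^{j_t}_t-\ell^k_t)\le\frac{\ln N}\eta+20W+41W\eta U.
\]
\end{lemma}

\begin{proof}
If $c_t=0$, then $o_t\in[0,1]^N$, so $\tau_t\le\eta u_t$. In this case $\langle w_t,\xi_{t-1}\rangle\le0$, and $o^k_t>0$ requires $\xi^k_{t-1}>10W-1$. This gives \eqref{eq:trend}.

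If $c_t=1$, then $o_t\in[-1,0]^N$. Thus $w^k_{t+1}\le w^k_te^{\eta|o^k_t|}\le w^k_t(1+2\eta|o^k_t|)$, so $\tau_t\le2\eta u_t$. In this case $\langle w_t,\xi_{t-1}\rangle>0$, and $o^k_t<0$ requires $\xi^k_{t-1}<1-10W$. This again gives \eqref{eq:trend}.

Finally, write $\ell^k_t=c_t+o^k_t+\xi^k_t-\xi^k_{t-1}$. The shift $c_t$ cancels in the regret. By \eqref{eq:hedge}, the overflows contribute at most $\ln N/\eta+\eta U$. By summation by parts, the buffers contribute
\[
\langle w_{T+1},\xi_T\rangle-\xi^k_T-\sum_{t=1}^T\langle w_{t+1}-w_t,\xi_t\rangle
\le20W+20W\sum_t\tau_t\le20W+40W\eta U.\qedhere
\]
\end{proof}

\subsection{The gain from rentals}

\begin{lemma}
\label{lem:quadratic}
Whenever $|z|\le b$, the function $G$ in \eqref{eq:G} has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em,itemsep=0.1em]
\item Its curvature satisfies $b/(2\Lambda)\le-G''\le b/\Lambda$.
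\item Its maximizer satisfies $|\lambda^*|\le4\Lambda$ and $|\theta_k(\lambda^*)-\theta_k(0)|\le2/25$. Both $\theta_k(0)$ and $\theta_k(\lambda^*)$ lie in $[0,1]$.
\item If $z=0$, then $\max G\le G(0)+\Lambda b/16$. If $|z|=b$, then $\max G\ge G(0)+9\Lambda b/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}
G'(\lambda)=z-\frac{b\lambda}\Lambda+h\sum_kw^k\theta_k(\lambda)m_k,
\qquad
G''=-\frac b\Lambda+\frac h{50W}\sum_kw^km_k^2.
\label{eq:derivative}
\end{equation}
The last term is at most $hB/(25\Lambda)\le b/(200\Lambda)$, which proves (a).

Since $|\xi^j-\xi^k|\le20W$, we have $\theta_k(0)\in[1/10,9/10]$. Hence $|G'(0)-z|\le2hB\le b/4$. It follows that $|\lambda^*|=|G'(0)/G''|\le4\Lambda$ and $|\lambda^*m_k|\le4W$, which proves (b).

Part (c) follows from (a), the bound $|G'(0)-z|\le b/4$, and the identity $\max G-G(0)=G'(0)^2/(2|G''|)$.
\end{proof}

The next lemma is the main step. Its negative term will cancel every cost that grows with the total overflow $U$.

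\begin{lemma}
\label{lem:rentals}
Let $\widetilde\ell_t$ be the loss of the tentative choice. Then
\[
\E\sum_{t=1}^T(\widetilde\ell_t-\ell^{j_t}_t)\le W+\frac{3h\Lambda T}b+16W\eta U-\frac{hU}5.
\]
\end{lemma}

\begin{proof}
Let $S\in[-B,B]$ be the anchor's miss count minus $\alpha$ times the number of completed rounds. Put $P=|z|+\kappa(B+\sigma S)$, so that $0\le P\le2b$. Define the potential
\[
\Psi=
\begin{cases}
\max G,&\sigma=0,\\
G(0)+\Lambda b/16+5P/(4\ba),&\sigma\ne0.
\end{cases}
\]
It is nonnegative, and its initial value is $25hW/4\le W$. We split a round into three stages and omit the index $t$.

\medskip\noindent{\bf Stage 1: the counts, $z$, and $\xi$ are updated, with $w$, $j$, and $\sigma$ fixed.}
Let $\Delta$ denote changes in this stage. Using the state at the start of the round, put
\[
D=h\sum_kw^k\theta_k(0)(o^j-o^k).
\]
We claim that, conditionally on this state,
\begin{equation}
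\E[\widetilde\ell-\ell^j+\Delta\Psi]\le-D+\frac{2h}{25}(|o^j|+u)+\frac{3h\Lambda}b.
\label{eq:step}
\end{equation}
The coordinates of $\Delta\xi$ all lie in $[0,1]$ or all lie in $[-1,0]$. Hence
\begin{equation}
\Delta\xi^j-\Delta\xi^k=(\ell^j-\ell^k)-(o^j-o^k)\in[-1,1].
\label{eq:increment}
\end{equation}

Suppose first that $\sigma=0$. Write $\lambda=\lambda^*$ and $\theta_k=\theta_k(\lambda^*)$, and let a superscript $+$ denote updated quantities. Set $\delta_k=\Delta\xi^j-\Delta\xi^k+\lambda(e^j-e^k)$. Then $|\delta_k|\le5\Lambda$ and $\theta^+_k(\lambda)=\theta_k+\delta_k/(50W)$, so
\[
G^+(\lambda)-G(\lambda)=\lambda\Delta z+h\sum_kw^k\theta_k\delta_k+\frac h{100W}\sum_kw^k\delta_k^2.
\]
The last term is at most $h\Lambda/(8b)$. The rental probabilities give
\[
\E[\widetilde\ell-\ell^j+\lambda\Delta z]=h\sum_kw^k\theta_k\{\ell^k-\ell^j+\lambda(e^k-e^j)\}.
\]
When we combine the last two displays using \eqref{eq:increment}, the losses and misses cancel. By Lemma~\ref{lem:quadratic}(b),
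\begin{align*}
\E[\widetilde\ell-\ell^j+G^+(\lambda)-G(\lambda)]
&\le-h\sum_kw^k\theta_k(o^j-o^k)+\frac{h\Lambda}{8b}\\
&\le-D+\frac{2h}{25}(|o^j|+u)+\frac{h\Lambda}{8b}.
\end{align*}

It remains to account for the change of maximizer. Since $G'(\lambda)=0$, \eqref{eq:derivative} gives $(G^+)'(\lambda)=\Delta z+\rho$, where
\[
\rho=h\sum_kw^k\Bigl\{\theta_k(e^j-e^k)+\frac{\delta_km^+_k}{50W}\Bigr\},\qquad|\rho|\le1.1h.
\]
Only a rental can change $z$, so $\E(\Delta z)^2\le h$. Lemma~\ref{lem:quadratic}(a), applied to $G^+$, now gives
\[
\E[\max G^+-G^+(\lambda)]\le\frac\Lambda b\,\E(\Delta z+\rho)^2\le\frac\Lambda b(2h+2.42h^2)\le\frac{2.5h\Lambda}b.
\]
This proves \eqref{eq:step} for $\sigma=0$.

Suppose next that $\sigma\ne0$. If $\sigma=1$, then $\E\Delta P=-\kappa e^j+\kappa(e^j-\alpha)=-\kappa\alpha$. If $\sigma=-1$, then $\E\Delta P=-\kappa(1-e^j)-\kappa(e^j-\alpha)=-\kappa(1-\alpha)$. Thus the last term of $\Psi$ decreases by at least $5\kappa/4$ in expectation. Also $\E[\widetilde\ell-\ell^j]\le\kappa$, and \eqref{eq:increment} gives
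\[
G^+(0)-G(0)\le h-D+\frac h{100W}.
\]
Since $h\le\kappa/4$ and $1/(100W)\le3\Lambda/b$, inequality \eqref{eq:step} holds in this case too.

We now average \eqref{eq:step}. Its right side depends on the random state only through $j\sim w$. By symmetry and \eqref{eq:trend},
\[
\E D=\frac h{50W}\sum_{i,k}w^iw^k(\xi^i-\xi^k)(o^i-o^k)
=\frac h{25W}\sum_kw^k(\xi^k-\langle w,\xi\rangle)o^k\ge\frac{9hu}{25}.
\]
Since $\E|o^j|=u$, we obtain the unconditional bound
\begin{equation}
\E[\widetilde\ell-\ell^j+\Delta\Psi]\le-\frac{hu}5+\frac{3h\Lambda}b.
\label{eq:averaged}
\end{equation}

\medskip\noindent{\bf Stage 2: the mode is updated.}
When a repair begins, $|z|=b$. By Lemma~\ref{lem:quadratic}(c), $\Psi-G(0)$ is at least $9\Lambda b/32$ beforehand. Afterward it is at most
\[
\frac{\Lambda b}{16}+\frac{5b}{2\ba}=\frac{13\Lambda b}{48}<\frac{9\Lambda b}{32}.
\]
When a repair ends, $z=0$. Then $\Psi-G(0)$ is at least $\Lambda b/16$ beforehand and at most $\Lambda b/16$ afterward. Thus this stage never increases $\Psi$.

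\medskip\noindent{\bf Stage 3: the weights and the anchor are updated.}
Suppose that the anchor is unchanged. Compare the new and old functions $G$ at the new maximizer if $\sigma=0$, and at zero otherwise. At that point all $\theta_k^2$ lie in $[0,1]$, so $\Psi$ increases by at most $25hW\tau\le4W\tau$.

The anchor changes with probability $\tau$. In that case the new potential is at most $25hW+\Lambda b/16\le4W$, and the old one is nonnegative. Hence the expected increase in this stage is at most $8W\tau\le16W\eta u$.

\medskip
Adding the three stages and summing over $t$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Lemma~\ref{lem:coverage} gives \eqref{eq:hull}. It also shows that each anchor change causes at most $4B/\ba=W/6$ overrides of the tentative choice. The expected number of overrides is therefore at most $W\eta U/3$, and each adds at most one to the loss. Adding Lemmas~\ref{lem:anchor} and~\ref{lem:rentals},
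\[
\Reg_T\le\frac{\ln N}\eta+21W+\frac{3h\Lambda T}b+\Bigl(58W\eta-\frac h5\Bigr)U.
\]
The last term is nonpositive because $h/5=60W\eta$. Thus
\[
\Reg_T\le\Lambda\Bigl\{\frac{600B\ln N}h+42B+\frac{3hT}b\Bigr\},
\]
and the choice of $h$ in \eqref{eq:params} gives \eqref{eq:regret}.

We finally count the trivial sets. During a repair, $P$ starts at or below $2b$, stays nonnegative, and decreases by at least $\kappa\ba$ per round in expectation. Each repair therefore chooses at most $2b/\ba$ trivial sets in expectation. Each repair is preceded by at least $b$ new rentals, and the expected number of rentals is at most $hT$. Including the overrides, the expected total is at most $2hT/\ba+W\eta T/3\le3hT/\ba$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:policies} and~\ref{cor:window}}

\begin{proof}[Proof of Corollary~\ref{cor:policies}]
Replace each policy by a guarded version, and let $S$ be the current miss count of that version minus its target. It proposes $\Y$ if $S>B+\alpha$, proposes $\emptyset$ if $S<-B-1+\alpha$, and otherwise copies the policy. By induction, it is $(B+1)$-valid on every stream. If the policy is $B$-valid on the stream, the guard never acts. Apply \eqref{eq:eps} to the guarded versions with $B+1\le2B$ in place of $B$.
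\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Define padded counts by $\widehat M^k_0=0$ and $\widehat M^k_t=\max\{\widehat M^k_{t-1}+e^k_t,\lceil\alpha t\rceil\}$. Their increments lie in $\{0,1\}$ and are at least $e^k_t$. Moreover,
\[
\widehat M^k_t=\max_{0\le s\le t}\{\lceil\alpha s\rceil+M^k_t-M^k_s\}\in[\alpha t,\alpha t+K+1].
\]
The preceding proofs use only that the deviations of the base counts from $\alpha t$ lie in a common interval of length $2B$, if $S$ in Lemma~\ref{lem:rentals} is measured from its center.

Run the method on the padded increments with $2B=K+1$. Whenever it asks for $\emptyset$, deploy $\Y$ and record a miss. The regret bound still holds, since it allows any loss in $[0,1]$ for a trivial set. In every interval $I$, the actual misses are at most the recorded ones, and these number at most $\alpha|I|+2(B+b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

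We specify the losses and misses of the base procedures directly. To realize them in a finite decision problem, let the label list the pairs $(\ell^k,e^k)_k$. Procedure $k$ always proposes the set of labels with $e^k=0$ and an action with loss $\ell^k$. The fallback actions have loss one. A lower bound for a random stream implies the same bound for some fixed stream.

We use Khintchine's inequality: $\E|\sum_ia_i\zeta_i|\ge(\sum_ia_i^2/2)^{1/2}$ for independent uniform signs $\zeta_i$ \citep{szarek1976}. It gives the following \emph{basic bound}. Let two procedures both have miss count $\lfloor\alpha t\rfloor$, and let $\ell^1_t=1-\ell^2_t$ be independent fair bits. Then every method has regret at least $\sqrt{T/8}$.

\begin{proof}[Proof of (i)]
Let $L_t=\lceil\alpha t-B\rceil$ and $H_t=\lfloor\alpha t+B\rfloor$, so that $H_t-L_t\ge2B-2\ge3B/2$. A procedure \emph{moves down} if $M^k_t=\max\{M^k_{t-1},L_t\}$, and \emph{moves up} if $M^k_t=\min\{M^k_{t-1}+1,H_t\}$. Both moves preserve $B$-validity. After $n=\lceil2B/\ba\rceil$ consecutive moves down, the count equals $L_t$. After $n$ consecutive moves up, it equals $H_t$.

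Start with two procedures and a cycle of $2n$ rounds. In the first half, procedure 1 moves up, procedure 2 moves down, and both have zero loss. A fresh fair coin determines the second half. On heads, both move down and $\ell^k=e^k$. On tails, both move up and $\ell^k=1-e^k$.

Let $s$ be the middle of the cycle and $t$ its end. The method's loss in the cycle is at least
\[
M_t-M_s\ge L_t-b-M_s\ \text{ on heads},\qquad
n-M_t+M_s\ge n-H_t-b+M_s\ \text{ on tails}.
\]
The coin is independent of $M_s$, so the expected loss is at least $(n+L_t-H_t)/2-b$. Each base procedure has expected loss exactly $(n+L_t-H_t)/2$. Their losses differ by $\pm(H_s-L_s)$, with the sign given by the coin.

The minimum of two numbers is their mean minus half their distance. By Khintchine's inequality, the regret over $m$ cycles is therefore at least
\[
\frac{3B}4\sqrt{\frac m2}-bm\ge\frac{B\sqrt m}4
\qquad\text{whenever }m\le\frac{B^2}{16b^2}.
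\]

For general $N$, let $r=\lfloor\log_2N\rfloor$ and use $r$ segments of $m$ cycles. Index the base procedures by $\{1,2\}^r$, adding duplicates if needed. The $i$th coordinate gives the role played in segment $i$. All counts agree at the end of each cycle, so all procedures are $B$-valid, and the regret bounds of the segments add. Take
\[
m=\min\{\lfloor T/(2nr)\rfloor,\lfloor B^2/(16b^2)\rfloor\},
\]
which is at least one by our assumptions. In any remaining rounds, all procedures move down with zero loss. The regret is at least $rB\sqrt m/4$, which gives the term with the minimum.

Using the basic bound in each of $r$ segments gives regret at least $r\sqrt{\lfloor T/r\rfloor/8}$. Taking the larger of the two bounds proves (i).
\end{proof}

Parts (ii) and (iii) share a construction. Divide time into $n=\lfloor T/\lceil1/\ba\rceil\rfloor$ frames of $\lceil1/\ba\rceil$ rounds. If $n<1584V^2$, then $T/V$ is at most a constant depending on $\alpha$ times $\sqrt T$, and the basic bound proves both parts. Assume now that $n\ge1584V^2$.

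Let $M^2_t=\lfloor\alpha t\rfloor$ and $M^1_t=M^2_t+x_t$, where $x_t\in\{0,1\}$ and $x_0=0$. Both procedures are $1$-valid. In each frame, procedure 2 misses at least once and covers at least once. The \emph{special round} of a frame is its first cover if $x=0$, and its first miss if $x=1$. A \emph{flip} means that procedure 1 does the opposite of procedure 2 in the special round, which changes $x$. In all other rounds, their miss indicators agree.

\begin{proof}[Proof of (ii)]
Let the flip indicators $F_1,\ldots,F_n$ be independent Bernoulli variables with mean $q=792V^2/n\le1/2$. Let $s_i=1-2x$ at the start of frame $i$. Call procedure 1 \emph{cheap} in that frame if $s_i=1$, and call procedure 2 cheap otherwise. In the special round, the cheap procedure has loss zero and the other has loss one. All other losses are zero. When a flip occurs, it is the cheap procedure that misses.

Let $A_i$ indicate that the method follows the cheap procedure in the special round. It is independent of $F_i$, and
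\[
M_T-\tfrac12(M^1_T+M^2_T)=\sum_iF_i(A_i-\tfrac12).
\]
The coverage assumption therefore gives $q\,\E\sum_i(A_i-\frac12)\le V+1$. Comparing with the average base loss,
\[
\Reg_T=\frac12\E\Bigl|\sum_is_i\Bigr|-\E\sum_i(A_i-\tfrac12).
\]
Since $s_{i+1}-s_i=-2s_iF_i$, we have $|\sum_is_iF_i|\le1$. Thus $q|\sum_is_i|\ge|X_n|-1$, where $X_n=\sum_{i\le n}s_i(F_i-q)$ is a martingale.

Put $v=\E X_n^2=nq(1-q)\ge396V^2$. The second, third, and fourth absolute moments of $F_i-q$ are at most $v/n$. Expanding the fourth power gives
\[
\E X_i^4-\E X_{i-1}^4\le\frac vn(6v+4\sqrt v+1),
\]
so $\E X_n^4\le11v^2$. By H\"older's inequality, $\E|X_n|\ge v^{3/2}/(\E X_n^4)^{1/2}\ge\sqrt{v/11}\ge6V$. Hence
\[
\Reg_T\ge\frac{6V-1}{2q}-\frac{V+1}q\ge\frac V{2q}=\frac n{1584V}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Let a flip occur in every frame. Put $Z_t=M_t-(M^1_t+M^2_t)/2$, so that $|Z_t|\le V+1\le2V$. The value $Z_{t-1}$ is determined by past labels and deployed sets. For $e\in\{0,1\}$, define
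\[
\phi_t(e)=\frac12-\frac{\{Z_{t-1}+e-(e^1_t+e^2_t)/2\}^2-Z_{t-1}^2}{10V}.
\]
The numerator is at most $4V+1\le5V$ in absolute value, so $\phi_t(e)\in[0,1]$. Set $\ell^k_t=\phi_t(e^k_t)$.

Whatever the method deploys, its loss is at least $\phi_t$ evaluated at its own miss indicator. These terms telescope, so its total loss is at least $T/2-Z_T^2/(10V)\ge T/2-2V/5$. The average base loss is $1/2-1/(40V)$ in each special round and $1/2$ in every other round. Therefore
\[
\Reg_T\ge\frac n{40V}-\frac{2V}5\ge\frac n{80V}.\qedhere
\]
\end{proof}

\end{document}
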